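# A Rotating Leader Can Destabilize a Distributed Finite-Time Attitude Observer on Connected Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the rotation of the leader, which by itself preserves the norm of every estimation error, can destabilize the distributed finite-time quaternion observer of Gui and de Ruiter. It can, even when the angular velocity estimates are exact and the network is undirected and connected at every instant. For every nonconstant recurrent leader motion, such as a constant spin, and every dwell time, a sufficiently large switching network is constructed on which the observer has a diverging solution for each gain. On the other hand, under switching among finitely many leader-rooted directed graphs, the observer converges globally in finite time if either the number of switches or the angle traveled by the leader up to time $t$ is $o(\log t)$. The logarithmic order is sharp. Finally, within a class of odd homogeneous corrections of degree less than one, the direction-preserving corrections are exactly those that converge on all such networks for all leader motions.

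## I. Introduction

Distributed observers are a standard tool for leader-following attitude consensus. Each follower reconstructs the leader's motion from the estimates of its neighbors and tracks the result with a single-spacecraft controller. The networks that such a scheme tolerates are therefore determined by its observer.

The quaternion observer of Cai and Huang [1] uses a linear correction and converges asymptotically. Asymptotic observers were extended to jointly connected switching networks in [2], [3], and recent results for linear observers on such networks include [4], [5]. Finite-time estimation was achieved with discontinuous corrections in [6], and a fixed-time observer for spacecraft on a fixed directed graph was given in [7]. Gui and de Ruiter [8] applied a fractional power to each component of the quaternion correction. Their attitude observer is continuous and converges globally in finite time, for every positive gain, on a fixed undirected connected graph. On the basis of simulations, they conjectured that the design remains valid under jointly connected switching [8, Sec. V-C].

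There is reason to expect this, at least when every graph is connected. Scalar fractional-power protocols converge under switching among connected graphs [9], [10], and the leader's rotation adds only a skew-symmetric term to the error equation. For a linear correction, that term disappears in a rotating frame. A componentwise power, however, is tied to the coordinate axes. As observed for signum protocols in [11], componentwise corrections leave boxes invariant, whereas direction-preserving ones also leave balls invariant. A rotation preserves balls but not boxes. Whether this mismatch can destabilize the observer does not seem to have been asked.

This paper answers the question for the attitude observer with exact velocity estimates.

1. Every nonconstant recurrent leader motion destabilizes the observer on some sufficiently large network that switches among undirected connected graphs. No dwell time prevents this, and no gain restores global convergence on that network. Every follower may hear the leader at all times. This disproves the conjecture of [8] without any loss of connectivity.
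2. Among finitely many leader-rooted graphs, a failure of finite-time convergence requires both the number of switches and the leader's total rotation to grow at least logarithmically in time. Logarithmic growth of both can cause divergence. In particular, the observer converges on every fixed leader-rooted directed graph, so the symmetry assumed in [8] is unnecessary.
3. In the class of homogeneous corrections defined in Section II, convergence on all switching leader-rooted networks and for all leaders holds exactly for the direction-preserving ones. Every other correction fails on an undirected network of explicit size.

Some of the tools are borrowed. Sorted states with geometric weights were used in [12], and the count of switches follows [13]. The estimate for fixed directed graphs is an instance of the doubly hyperdominant inequalities of [14]. The explicit construction uses the outward spirals of cyclic pursuit with a rotated line of sight [15], [16]. In those works the rotation is a design parameter. Here it comes from the leader's motion, and the asymmetry needed for pursuit comes from the fractional power acting on an undirected graph.

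Section II gives the model. Section III treats the componentwise observer, and Section IV treats general corrections and the resulting consensus law. Section V evaluates the network sizes, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

Identify $\mathbb R^4$ with the quaternions $\mathbb H$, and $\mathbb R^3$ with the pure quaternions. Products are written by juxtaposition, $Q^*$ is the conjugate of $Q$, and $\mathbb S^3$ is the set of unit quaternions. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. Multiplication by a unit quaternion is an isometry, and $\langle e,e\omega\rangle=0$ for pure $\omega$. The function $\operatorname{sgn}^\beta(s)=\operatorname{sgn}(s)|s|^\beta$ acts on vectors componentwise. Throughout, $0<\beta<1$, and $c,C$ denote positive constants that may change from line to line.

### A. System Equations

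The leader obeys $\dot Q_0=\frac12Q_0\omega_0$, with $Q_0\in\mathbb S^3$ and $\omega_0$ continuous. Follower $i\in\{1,\dots,n\}$ estimates $(Q_0,\omega_0,\dot\omega_0)$ by $(P_i,v_i,z_i)$, where

$$\dot P_i=\tfrac12P_iv_i-\lambda\,\varphi\Big(\sum_{j=0}^na_{ij}(P_i-P_j)\Big),\tag{1}$$

$$\begin{aligned}\dot v_i&=z_i-\lambda_2\operatorname{sgn}^{\beta_2}\Big(\sum_{j=0}^na_{ij}(v_i-v_j)\Big),\\ \dot z_i&=-\lambda_3\operatorname{sgn}\Big(a_{i0}(z_i-w_i)+\sum_{j=1}^na_{ij}(z_i-z_j)\Big).\end{aligned}\tag{2}$$

Here $(P_0,v_0)=(Q_0,\omega_0)$, the gains are positive, $0<\beta_2<1$, and $w_i$ is the output of a differentiator of $\omega_0$. Solutions of (2) are taken in the sense of Filippov. The observer of [8] has $\varphi=\operatorname{sgn}^\beta$.

A correction $\varphi:\mathbb H\to\mathbb H$ is called *admissible* if it is continuous and odd, and

$$\varphi(\rho s)=\rho^\beta\varphi(s)\quad(\rho>0),\qquad \langle s,\varphi(s)\rangle>0\quad(s\ne0).$$

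It is *direction preserving* if $\varphi(s)$ is always parallel to $s$. Both $\operatorname{sgn}^\beta(s)$ and $|s|^{\beta-1}s$ are admissible, but only the latter is direction preserving.

The leader is called *recurrent* if, for all $\varepsilon,T>0$, there is $L$ such that every interval of length $L$ in $[0,\infty)$ contains a time $t'$ with

$$|Q_0(t'+s)-Q_0(s)|\le\varepsilon\qquad(0\le s\le T).$$

Every leader with periodic angular velocity is recurrent. Indeed, if $\omega_0$ has period $T_0$, then $Q_0(t+kT_0)=B^kQ_0(t)$ for some $B\in\mathbb S^3$, and the integers $k$ with $|B^k-1|\le\varepsilon$ have bounded gaps. This covers constant spins and the leader simulated in [8].

### B. Communication Graph

A graph consists of weights $a_{ij}\ge0$, for $1\le i\le n$ and $0\le j\le n$, with $a_{ii}=0$. It is identified with the matrix $H$ given by

$$(Hx)_i=\sum_{j=0}^na_{ij}(x_i-x_j),\qquad x_0=0.$$

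The graph is *undirected* if $a_{ij}=a_{ji}$ for all followers. It is *rooted* if every follower can be reached from the leader. Equivalently, every nonempty set $S$ of followers contains an $i$ with $a_{ij}>0$ for some $j\notin S$, possibly $j=0$. A rooted $H$ is a nonsingular M-matrix, so $H^{-1}$ is entrywise nonnegative. If it is also undirected, it is positive definite.

A *switching signal* $H(t)$ is piecewise constant, takes finitely many values, and has finitely many switches in bounded time. It has *dwell time* $\tau$ if its switches are at least $\tau$ apart. Let

$$N(t)=\text{number of switches in }[0,t],\qquad \Theta(t)=\int_0^t|\omega_0(s)|\,ds.$$

A *star* joins one follower to a nonempty set of other followers by undirected edges of unit weight. A *star switching of $H_0$* is a switching signal whose values have the form $H_0+KM$, with $K\ge0$ and $M$ a star. It never removes or weakens a link of $H_0$, and it does not change the leader's links.

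The following assumption concerns only the velocity stage (2).

**Assumption II.1.** The functions $\omega_0,\dot\omega_0,\ddot\omega_0$ are continuous and bounded, and $\|\ddot\omega_0\|_\infty\le\gamma_3<\lambda_3$. The weights $a_{i0}$ are constant in time. If $a_{i0}>0$, then $w_i$ is bounded and equals $\dot\omega_0$ after a finite time.

The next two lemmas are proved in Appendix A. The first is a quantitative form of scalar results such as [9], [10]. The second is essentially known from these and [6].

**Lemma II.1.** Let $\mathcal H$ be a finite family of rooted graphs. There are a norm $\mathcal N$ on $\mathbb R^n$ and $c>0$ such that every solution of $\dot\xi=-\lambda\operatorname{sgn}^\beta(H(t)\xi)+d(t)$, with $H(t)\in\mathcal H$, satisfies

$$\tfrac{d}{dt}\mathcal N(\xi)\le-c\lambda\,\mathcal N(\xi)^\beta+\|d\|_1\quad\text{almost everywhere.}$$

**Lemma II.2.** Under Assumption II.1 and any switching signal with rooted values, $(v_i,z_i)=(\omega_0,\dot\omega_0)$ for all $i$ after a finite time.

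Once $v_i=\omega_0$, the errors $e_i=P_i-Q_0$ satisfy

$$\dot e_i=\tfrac12e_i\omega_0-\lambda\,\varphi\big((H(t)e)_i\big).\tag{3}$$

This is the system studied below. Since $\frac{d}{dt}|e|\le C\lambda|e|^\beta$, its solutions exist for all time and are $O(t^{1/(1-\beta)})$. A solution is said to *diverge* if it attains this order, that is, if

$$\liminf_{t\to\infty}\,t^{-1/(1-\beta)}|e(t)|>0.$$

If $e$ solves (3) with gain $1$, then $\lambda^{1/(1-\beta)}e$ solves it with gain $\lambda$, for the same leader and signal. This fact is called *gain scaling* below.

## III. Analysis of the Componentwise Observer

### A. Convergence

The first theorem shows that neither rotation nor switching is harmful alone.

**Theorem III.1.** Let $\varphi=\operatorname{sgn}^\beta$, and let $\mathcal H$ be a finite family of rooted graphs, possibly directed. There are $c,C>0$, depending only on $\mathcal H$ and $\beta$, with the following property. For every leader, gain, and switching signal in $\mathcal H$, every solution of (3) stays at zero once it reaches zero, and

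$$e(t)\ne0\quad\Longrightarrow\quad c\lambda t\le|e(0)|^{1-\beta}\exp\big(C\min\{N(t),\Theta(t)\}\big).\tag{4}$$

In particular, every solution reaches zero in finite time if $\min\{N(t),\Theta(t)\}=o(\log t)$.

*Proof:* See Appendix B. ∎

On a fixed rooted graph, the settling time is thus at most $|e(0)|^{1-\beta}/(c\lambda)$, however fast the leader turns. The proof in [8] cancels the rotation by means of $a_{ij}=a_{ji}$. No symmetry is used here.

### B. Divergence

**Theorem III.2.** Let $\varphi=\operatorname{sgn}^\beta$, let $Q_0$ be recurrent and nonconstant, and let $\tau>0$. There is $n$ such that the following statements hold for every undirected rooted graph $H_0$ on $n$ followers.

(a) For every $Q_*\in\mathbb S^3$ and $\varepsilon>0$, there is a star switching of $H_0$ with dwell time $\tau$ under which, for every $\lambda>0$, system (3) has a diverging solution. Moreover, $P_i=Q_0+e_i$ satisfies

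$$\limsup_{t\to\infty}\Big|\frac{P_i(t)}{|P_i(t)|}-Q_*Q_0(t)\Big|\le\varepsilon\qquad(1\le i\le n).\tag{5}$$

(b) If $Q_0$ is periodic, there is a periodic star switching of $H_0$ with dwell time $\tau$ under which, for every $\lambda>0$, system (3) has a nonzero periodic solution.

(c) If $\omega_0$ is bounded, there is $\alpha>0$ with the following property. For the slowed leader $Q_0(\alpha^{-1}\log(1+\alpha t))$ and some star switching of $H_0$ with dwell time $\tau$, one has $N(t)+\Theta(t)=O(\log t)$, and (3) has a diverging solution for every $\lambda>0$.

*Proof:* See Appendices C and D. ∎

Consequently, for a recurrent leader, the observer converges globally on all switching rooted networks of all sizes if and only if the leader is stationary. An arbitrarily small periodic wobble is enough for failure. By (5), normalizing the estimates does not help, because they can be held near any prescribed offset from the true attitude. Part (c) shows that $o(\log t)$ cannot be replaced by $O(\log t)$ in Theorem III.1.

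**Remark III.1.** The failure carries over to the full observer (1), (2) under Assumption II.1. By Lemma II.2, the velocity estimates are exact after some time $T_v$, which does not depend on the $P_i$. Take the solution of Theorem III.2 for $t\ge T_v$, and continue it backward through (1), whose right-hand side is continuous in $P$ with at most linear growth. The graph $H_0$ may be complete, with $a_{i0}=1$ for every $i$. The conjecture of [8] is therefore false.

**Remark III.2.** The theorem concerns global convergence, and its signals are tailored to particular solutions. For a given family of graphs, a bounded $\omega_0$, and a bounded set of initial errors, (4) shows that a large enough gain gives convergence. For every small enough gain, however, (3) can diverge from initial estimates that are unit quaternions. See Step 4 of Appendix D.

## IV. Correction and Consensus Law Design

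### A. The Corrections That Tolerate Switching

**Theorem IV.1.** Let $\varphi$ be admissible.

(a) Suppose that $\varphi$ is direction preserving. For every finite family $\mathcal H$ of rooted graphs there is $C$ such that, for every leader, gain, and switching signal in $\mathcal H$, every solution of (3) vanishes for $t\ge C|e(0)|^{1-\beta}/\lambda$.

(b) Suppose instead that $\varphi(u)$ makes an angle $\theta>0$ with some $u\ne0$. Let the integers $p\ge2$ and $m\ge3$ satisfy

$$\tan\frac\pi m<\frac{1-p^{\beta-1}}{1+p^{\beta-1}}\,\tan\theta.\tag{6}$$

Let $H_0$ be any undirected rooted graph on $n=mp$ followers, and let $\tau,\gamma>0$. There are a smooth leader with $|\omega_0|,|\dot\omega_0|,|\ddot\omega_0|\le\gamma$ and a star switching of $H_0$ with dwell time $\tau$ under which (3) has a diverging solution for every $\lambda>0$. The graphs used do not depend on $\tau$ or $\gamma$.

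*Proof:* See Appendix E. ∎

Since (6) holds for all large $m$, the theorem classifies the admissible corrections. Unlike Theorem III.2, part (b) chooses the leader. In return, the network size is explicit and independent of the dwell time.

### B. Attitude Consensus

Two hybrid control laws are given in [8], one for full-state measurements and one for attitude-only measurements. The proofs of [8, Theorems IV.1 and IV.2] use only two properties of the observer: its estimates are bounded, and they equal $(Q_0,\omega_0,\dot\omega_0)$ after a finite time. Given these properties and the leader bounds in Assumption II.1, either law brings the relative quaternion and angular velocity of each follower to $(\pm1,0)$ in finite time, from every initial state.

**Corollary IV.1.** Let Assumption II.1 hold, and use $\varphi(s)=|s|^{\beta-1}s$ in (1) with any $\lambda>0$. Then both control laws of [8] achieve global finite-time attitude consensus under every switching signal with rooted, possibly directed, values.

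*Proof:* Lemma II.2 makes $(v_i,z_i)$ exact in finite time. Until then, $P$ remains bounded because (1) has at most linear growth. Theorem IV.1(a) then makes $P_i$ exact in finite time. ∎

## V. Numerical Examples

The numbers in this section are evaluations of (6), and no simulation is involved. For $\varphi=\operatorname{sgn}^\beta$ and $u=(1,b,b,b)$ with $0<b<1$,

$$\tan\theta=\frac{\sqrt3\,(b^\beta-b)}{1+3b^{1+\beta}}.$$

Taking $p=3$ gives the following sizes. The exponent $0.8$ is the one simulated in [8].

| $\beta$ | $b$ | $\tan\theta$ | Right side of (6) | $m$ | $\tan(\pi/m)$ | $n$ |
|---|---|---|---|---|---|---|
| 0.5 | 1/9 | 0.34641 | 0.09282 | 34 | 0.09266 | 102 |
| 0.8 | 1/5 | 0.11286 | 0.01235 | 255 | 0.01232 | 765 |

For fixed $b$ and $p$, both factors on the right of (6) have order $1-\beta$ as $\beta\to1$. Hence $O((1-\beta)^{-2})$ followers suffice. If one-way links are allowed in place of stars, the end of Appendix E shows that $n>\pi/\theta$ suffices. This gives 10 and 28 followers, respectively. These sizes are not claimed to be minimal, and they do not conflict with the four-follower simulations of [8].

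## VI. Conclusions

The componentwise finite-time attitude observer does not need a symmetric graph, but its global guarantee does not extend to connected switching networks. Any nonconstant recurrent leader motion destroys it on a sufficiently large undirected network, whatever the dwell time and gain. On rooted networks, the least amount of rotation and switching that can cause failure has order $\log t$. Among admissible corrections, preserving direction is necessary and sufficient to exclude failure for all leaders and network sizes. The smallest network on which divergence occurs remains unknown.

## Appendix A: Proof of Lemmas II.1 and II.2

Let $\underline a$ be the smallest positive weight in the family of graphs, and let $\bar a$ be the largest sum $\sum_{j=0}^na_{ij}$. Recall that the derivative of a maximum of finitely many absolutely continuous functions equals, almost everywhere, the derivative of each function attaining the maximum.

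**Proof of Lemma II.1.** Put $r_i=|\xi_i|$. Almost everywhere,

$$\dot r_i\le-\lambda\operatorname{sgn}^\beta\big((Hr)_i\big)+|d_i|.$$

For $\xi_i\ne0$, this follows from $\operatorname{sgn}(\xi_i)(H\xi)_i\ge(Hr)_i$. Where $\xi_i=0$, one has $(Hr)_i\le0$ and, almost everywhere, $\dot r_i=0$.

For $0<\delta<1$, let $\mathcal N(\xi)$ be the maximum of $\sum_k\delta^kr_{\sigma(k)}$ over permutations $\sigma$. This is a norm, and the decreasing order attains the maximum. At a given time, relabel so that $r_1\ge\dots\ge r_n$, and set

$$r_{n+1}=0,\qquad D_k=r_1-r_k,\qquad b_k=\operatorname{sgn}^\beta\big((Hr)_k\big).$$

Write $b_k^\pm$ for the positive and negative parts of $b_k$. Since $(Hr)_k\ge-\bar aD_k$, we have $b_k^-\le\bar a^\beta D_k^\beta$.

By rootedness, some $j\le k$ receives a link from outside $\{1,\dots,k\}$. For this $j$,

$$(Hr)_j\ge\underline a(D_{k+1}-D_k)-\bar aD_k.$$

Hence $D_{k+1}^\beta\le C(D_k^\beta+b_j^+)$. As $D_1=0$, induction gives a constant $C_1$, depending only on $\mathcal H$ and $\beta$, such that

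$$D_{k+1}^\beta\le C_1\sum_{j\le k}b_j^+,\qquad b_k^-\le C_1\sum_{j<k}b_j^+.$$

Choose $\delta$ with $C_1\delta/(1-\delta)\le\frac12$. Then $\sum\delta^kb_k^-\le\frac12\sum\delta^kb_k^+$, so

$$\sum_k\delta^kb_k\ge\frac{\delta^n}{2C_1}D_{n+1}^\beta=\frac{\delta^n}{2C_1}r_1^\beta\ge c\,\mathcal N(\xi)^\beta.$$

Summing the inequalities for $\dot r_k$ with weights $\delta^k$ proves the lemma. ∎

**Proof of Lemma II.2.** Solutions of (2) do not escape in finite time. Once the relevant $w_i$ are exact, fix a coordinate and let $\zeta_i$ be that coordinate of $z_i-\dot\omega_0$. Put $Z=\max_i|\zeta_i|$.

If $Z>0$, some maximizer $i$ receives a link from outside the set of maximizers, so $\operatorname{sgn}(\zeta_i)(H\zeta)_i>0$. Thus $\dot Z\le\gamma_3-\lambda_3<0$ almost everywhere on $\{Z>0\}$, and $Z$ vanishes after a finite time. Lemma II.1, with exponent $\beta_2$ and $d=0$, then applies to each coordinate of $v_i-\omega_0$. ∎

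## Appendix B: Proof of Theorem III.1

*Step 1: a fixed graph.* For $H=[h_{ij}]\in\mathcal H$, the vector $q=H^{-T}\mathbf 1$ is positive. Put

$$s=He,\qquad V_H=\sum_iq_i|s_i|^2,\qquad \psi_i=\|s_i\|_{1+\beta}^{1+\beta}.$$

While $H$ is active, $\dot s_i=\frac12s_i\omega_0-\lambda\sum_jh_{ij}\operatorname{sgn}^\beta(s_j)$. The first term does not contribute to $\dot V_H$.

Young's inequality gives $\langle s_i,\operatorname{sgn}^\beta(s_j)\rangle\le(\psi_i+\beta\psi_j)/(1+\beta)$, with equality for $i=j$. Since $h_{ij}\le0$ for $i\ne j$,

$$\dot V_H\le-\frac{2\lambda}{1+\beta}\sum_{i,j}q_ih_{ij}(\psi_i+\beta\psi_j)=-\frac{2\lambda}{1+\beta}\sum_i(q_ia_{i0}+\beta)\psi_i\le-c\lambda V_H^{(1+\beta)/2}.$$

As $V_H$ is a positive definite quadratic form in $e$, a solution cannot leave zero.

*Step 2: the number of switches.* Suppose that $e(t)\ne0$, so that $e\ne0$ on $[0,t]$. Let $U=V_H^{(1-\beta)/2}$, with $H$ the active graph. Between switches, $\dot U\le-c\lambda$. At a switch, $U$ is multiplied by at most $\exp(C)$, because $\mathcal H$ is finite. Therefore $U\exp(-CN)$ has no upward jumps, and on $[0,t]$ its derivative is at most $-c\lambda\exp(-CN(t))$. This gives $c\lambda t\le U(0)\exp(CN(t))$.

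*Step 3: the total rotation.* Let $e^1,\dots,e^4\in\mathbb R^n$ be the four coordinate vectors of $e$, and put $V=\sum_l\mathcal N(e^l)$. This is a norm. Treating the rotation term as $d$ in Lemma II.1 yields

$$\dot V\le-c\lambda V^\beta+C|\omega_0|V.$$

Hence the derivative of $V^{1-\beta}\exp(-C\Theta)$ on $[0,t]$ is at most $-c\lambda\exp(-C\Theta(t))$. This gives $c\lambda t\le V(0)^{1-\beta}\exp(C\Theta(t))$. The two bounds imply (4). ∎

## Appendix C: A Divergence Criterion

Let $\varphi$ be admissible. In the rotating coordinates $x_i=e_iQ_0^*$, system (3) becomes

$$\dot x=-\lambda\,\varphi_{Q_0(t)}(H(t)x),\qquad \varphi_Q(s)=\varphi(sQ)Q^*,\tag{7}$$

where $\varphi_Q$ acts on each of the $n$ blocks.

Fix $\tau>0$. A *window* is an interval $J=[t_1,t_2]$ with $t_1\ge\tau$ and $t_2-t_1\ge\tau$. A *pulse* is a pair $(M,J)$ consisting of a graph and a window. Its field is

$$F(x)=-\Phi_J(Mx),\qquad \Phi_J(s)=\int_J\varphi_{Q_0(t)}(s)\,dt.$$

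Each $\Phi_J$ is continuous, odd, and homogeneous of degree $\beta$. The following criterion is of Chetaev type.

**Lemma C.1.** Let $Q_0$ be recurrent. Let $W$ be a real quadratic form on $\mathbb H^n$ that takes a positive value. Suppose that every $x\ne0$ with $W(x)\ge0$ admits a pulse with $\langle\nabla W(x),F(x)\rangle>0$.

Then for every graph $H_0$ there are $K,\alpha_0,\rho,c>0$ with the following property. For $0\le\alpha\le\alpha_0$ and every initial state with $W(x(0))\ge\rho$, there are a switching signal with dwell time $\tau$ and a solution of

$$\dot x=-\exp(\alpha t)\,\varphi_{Q_0(t)}(H(t)x)\tag{8}$$

such that $|x(t)|^{1-\beta}\ge c\int_0^t\exp(\alpha s)\,ds$ for all $t$. The values of the signal are $H_0$ and $H_0+KM$, with $M$ taken from a fixed finite set of the given pulses. If $\alpha=0$, then also $\liminf_{t\to\infty} W(x)/|x|^2\ge0$.

*Proof. Step 1: choice of constants.* Scale $W$ so that $W(x)\le|x|^2$. By compactness, finitely many pulses suffice. Expanding the quadratic form gives $c_0,\eta,h_0>0$ such that each unit vector $\xi$ with $W(\xi)\ge0$ has a pulse satisfying

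$$W\big(\xi+h(F(\xi)+E)\big)\ge W(\xi)+c_0h\qquad(0\le h\le h_0,\ |E|\le\eta).\tag{9}$$

Let $[0,T]$ contain the windows of these pulses. By recurrence, there is $L$ such that every interval of length $L$ contains a time $t'$ with

$$\Big|\int_{t'+J}\varphi_{Q_0(t)}(M\xi)\,dt+F(\xi)\Big|\le\frac\eta3$$

for all these pulses and all unit vectors $\xi$. Put $D=L+T$ and $t_k=kD$.

*Step 2: one round.* Suppose that $W(x(t_k))>0$, and put $\xi=x(t_k)/|x(t_k)|$. Choose a pulse satisfying (9) and a time $t'\in[t_k,t_k+L]$ as above. Use $H_0+KM$ on $t'+J$, and $H_0$ on the rest of $[t_k,t_{k+1}]$. The definition of a window ensures dwell time $\tau$.

By homogeneity,

$$K^{-\beta}\!\int_{t_k}^{t_{k+1}}\!\varphi_{Q_0(t)}(H(t)\xi)\,dt=\int_{t'+J}\!\varphi_{Q_0(t)}\big(M\xi+K^{-1}H_0\xi\big)\,dt+O(DK^{-\beta}).\tag{10}$$

Fix $K$ so large that this is always within $2\eta/3$ of $-F(\xi)$.

Put $\delta=\exp(\alpha t_k)|x(t_k)|^{\beta-1}$. For any solution on this round, $X(t)=x(t)/|x(t_k)|$ satisfies

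$$\dot X=-\delta\exp(\alpha(t-t_k))\,\varphi_{Q_0(t)}(H(t)X).$$

Thus $X(t)=\xi+O(\delta)$ during the round. Uniform continuity of $\varphi$ on bounded sets gives

$$X(t_{k+1})=\xi-\delta\int_{t_k}^{t_{k+1}}\varphi_{Q_0(t)}(H(t)\xi)\,dt+\delta\,o(1)\tag{11}$$

as $(\delta,\alpha)\to0$, uniformly in $k$, $\xi$, and the pulse.

Hence there are $\delta_0,\alpha_0>0$ such that, for $\delta\le\delta_0$ and $\alpha\le\alpha_0$, we have $|X|\ge\frac12$ during the round and

$$X(t_{k+1})=\xi+h(F(\xi)+E),\qquad h=\delta K^\beta\le h_0,\quad |E|\le\eta.$$

We may also require $c_0K^\beta\delta_0\le1$. By (9),

$$W(x(t_{k+1}))\ge W(x(t_k))+c_0K^\beta\exp(\alpha t_k)|x(t_k)|^{1+\beta}.\tag{12}$$

*Step 3: induction.* Let $U_k=W(x(t_k))^{(1-\beta)/2}$, so that $U_k\le|x(t_k)|^{1-\beta}$. Suppose that $U_k\ge\exp(\alpha t_k)/\delta_0$. Then $\delta\le\delta_0$, and (12) gives

$$U_{k+1}\ge U_k\Big(1+\frac{c_0K^\beta\exp(\alpha t_k)}{U_k}\Big)^{(1-\beta)/2}\ge U_k+c_1\exp(\alpha t_k),$$

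where $c_1=(1-\beta)c_0K^\beta/4$.

Decrease $\alpha_0$ so that $\exp(\alpha_0D)\le1+c_1\delta_0$. The hypothesis on $U_k$ then passes to $k+1$. It holds at $k=0$ for $\rho=\delta_0^{-2/(1-\beta)}$. Summing the increments and using $|X|\ge\frac12$ proves the growth bound. If $\alpha=0$, then $\delta\to0$ as $k\to\infty$, which proves the last assertion. ∎

**Slowing the leader.** Take $\alpha=\alpha_0$ and any $T_*>0$, and set

$$s(t)=\alpha^{-1}\log(1+t/T_*).\tag{13}$$

If $x$ is the solution from Lemma C.1, then $x(s(t))$ solves (7) with gain $1/(\alpha T_*)$, leader $Q_0(s(t))$, and signal $H(s(t))$. It diverges, since $|x(s(t))|^{1-\beta}\ge ct/(\alpha T_*)$. Gain scaling gives a diverging solution for every other gain.

The new signal has dwell time at least $\alpha T_*\tau$ and satisfies $N(t)\le s(t)/\tau$. The new angular velocity is $\omega_0(s(t))/(\alpha(T_*+t))$.

## Appendix D: Proof of Theorem III.2

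Steps 1–3 construct a configuration at which the fields of star pulses positively span $\mathbb H^n$. Steps 4 and 5 deduce the theorem.

*Step 1: the effect of a moving leader.* We claim that for all $\nu,\mu\in\mathbb S^3$ there are a unit vector $d\perp\nu$ and a window $J$ with $\langle\mu,\Phi_J(d)\rangle>0$.

Suppose not. By oddness, $\langle\mu,\Phi_J(d)\rangle=0$ for all $d\perp\nu$ and all windows. Differentiate with respect to the left endpoint of $J$. For each $t>\tau$, the unit vectors $f=\nu Q_0(t)$ and $g=\mu Q_0(t)$ then satisfy

$$\langle g,\operatorname{sgn}^\beta(d')\rangle=0\qquad\text{for all }d'\perp f.$$

Take $d'$ with entry $f_l$ in position $k$, entry $-f_k$ in position $l$, and zeros elsewhere. This gives $g_k\operatorname{sgn}^\beta(f_l)=g_l\operatorname{sgn}^\beta(f_k)$. Hence $g$ is parallel to $\operatorname{sgn}^\beta(f)$.

Suppose that $f$ has three nonzero entries, say $f_1,f_2,f_3$. Then $d'=(1/f_1,1/f_2,-2/f_3,0)$ is orthogonal to $f$, but

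$$\langle\operatorname{sgn}^\beta(f),\operatorname{sgn}^\beta(d')\rangle=2-2^\beta\ne0.$$

Thus $f$ has at most two nonzero entries.

Let $b\in[0,1]$ be the ratio of the second largest to the largest modulus of an entry of $f$. The angle between $f$ and $\operatorname{sgn}^\beta(f)$ is $\arctan(b^\beta)-\arctan b$. Its cosine equals $|\langle f,g\rangle|=|\langle\nu,\mu\rangle|$, which does not depend on $t$. The angle is a nonconstant analytic function of $b\in(0,1)$, so only countably many values of $b$ are possible. Each allows finitely many vectors $f$.

The continuous function $\nu Q_0(t)$ therefore has countable range on $(\tau,\infty)$, and is constant there. By recurrence, $Q_0$ is constant on $[0,\infty)$. This contradiction proves the claim.

*Step 2: a finite set of targets.* For $d$ as in Step 1, put $\nu'=\nu\cos\vartheta+d\sin\vartheta\in\mathbb S^3$. As $\vartheta\downarrow0$, we have $(\nu'-\nu)/\sin\vartheta\to d$. Thus $\langle\mu,\Phi_J(\nu'-\nu)\rangle>0$ for small $\vartheta$. The same $\nu'$ and $J$ work in a neighborhood of $(\nu,\mu)$.

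By compactness of $\mathbb S^3\times\mathbb S^3$, there are points $\nu_1,\dots,\nu_m\in\mathbb S^3$, a finite set $\mathcal J$ of windows, and $\sigma>0$ such that

$$\max_{j,\ J\in\mathcal J}\langle\mu,\Phi_J(\nu_j-\nu)\rangle\ge\sigma|\mu|\qquad(\nu\in\mathbb S^3,\ \mu\in\mathbb H).\tag{14}$$

*Step 3: undirected pulses span the state space.* Let $B$ be the maximum of $|\Phi_J(\nu_j-\nu_k)|$ over $j$, $k$, and $J\in\mathcal J$. Choose an integer $p$ with $p^{1-\beta}>2B^2/\sigma^2$. Take $n=mp$ followers in $m$ clusters of size $p$, and define $x^\circ_i=\nu_k$ for $i$ in cluster $k$.

We claim that every nonzero $\mu\in\mathbb H^n$ admits a star pulse, with window in $\mathcal J$, such that

$$\langle\mu,F(x^\circ)\rangle>0.\tag{15}$$

Normalize so that $\max_i|\mu_i|=1$, and let $\bar\mu_k$ be the mean of $\mu$ over cluster $k$.

Suppose first that $|\bar\mu_k|\ge\sigma/(2B)$ for some $k$. Choose $(j,J)$ from (14) for $(\nu_k,\bar\mu_k)$. Necessarily $j\ne k$. Use a star whose center lies in cluster $j$ and whose leaves form cluster $k$. The field equals $\Phi_J(\nu_j-\nu_k)$ at each leaf and $-p^\beta\Phi_J(\nu_j-\nu_k)$ at the center. Therefore

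$$\langle\mu,F(x^\circ)\rangle\ge\frac{p\sigma^2}{2B}-p^\beta B>0.$$

Otherwise, all the means have norm less than $\sigma/(2B)$. Take $i$ with $|\mu_i|=1$, say in cluster $k$, and choose $(j,J)$ from (14) for $(\nu_k,\mu_i)$. A single edge between $i$ and a member $i'$ of cluster $j$ gives

$$\langle\mu,F(x^\circ)\rangle=\langle\mu_i-\mu_{i'},\Phi_J(\nu_j-\nu_k)\rangle.$$

The average over $i'$ is at least $\sigma-B|\bar\mu_j|>0$, so some $i'$ works. This proves (15).

Star pulses depend only on differences between followers. Hence (15) also holds with $x^\circ$ replaced by any configuration

$$x^\sharp_i=q+\epsilon x_i^\circ,\qquad q\in\mathbb H,\quad\epsilon>0.\tag{16}$$

By compactness of the unit sphere of vectors $\mu$, it holds in a neighborhood of $x^\sharp$. By homogeneity and oddness, it holds at all nonzero real multiples of points in that neighborhood.

*Step 4: parts (a) and (c).* For small $\eta>0$, let

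$$W(x)=\frac{\langle x,x^\sharp\rangle^2}{|x^\sharp|^2}-(1-\eta)|x|^2.$$

This form is nondegenerate, and $\{W\ge0\}$ is a narrow double cone around $\pm x^\sharp$. Taking $\mu=\nabla W(x)$ in (15) verifies the hypothesis of Lemma C.1.

With $\alpha=0$, the lemma and gain scaling give one signal with a diverging solution for every gain. The direction of that solution approaches the double cone, and by continuity it approaches one half. Replacing $x$ by $-x$ if necessary, we may assume that this half contains $x^\sharp$.

Choose $q=Q_*$ in (16), with $\epsilon$ and $\eta$ small. Then each $|x_i|$ tends to infinity, and $x_i/|x_i|$ is eventually within $\varepsilon$ of $Q_*$. Since $P_i=(1+x_i)Q_0$, this proves (a).

For (c), use (13) with $T_*=1/\alpha$. Both $N(t)$ and $\Theta(t)$ are then $O(s(t))=O(\log t)$.

For Remark III.2, choose instead $q=-1$ and $\epsilon=1$. Lemma C.1 applies to every sufficiently large multiple of $x^\sharp$. By gain scaling, for every sufficiently small $\lambda$ there is a signal with a diverging solution starting at $x^\sharp$. Its initial estimates $P_i(0)=x_i^\circ Q_0(0)$ are unit quaternions.

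*Step 5: part (b).* Put $\xi=x^\circ/|x^\circ|$. List the star pulses with windows in $\mathcal J$ as $(M_l,J_l)$, $1\le l\le\ell$, with fields $F_l$. By (15) and separation, the vectors $F_l(\xi)$ generate $\mathbb H^n$ as a convex cone. In particular, they span $\mathbb H^n$ and have a vanishing combination with strictly positive coefficients.

Adding a large multiple of these coefficients to a linear right inverse gives affine functions $u_l(\zeta)$, positive on the closed unit ball of $\mathbb H^n$, such that

$$\sum_lu_l(\zeta)F_l(\xi)=\zeta.$$

Let $T$ be a period of $Q_0$ with every $J_l\subset[0,T]$. On $[0,\ell T]$, use $H_0+Ku_l(\zeta)^{1/\beta}M_l$ during $(l-1)T+J_l$, and use $H_0$ otherwise. Solve (7) from $x(0)=\xi$. The estimates (10) and (11), now with $\ell$ pulses, give

$$x(\ell T)-\xi=\lambda K^\beta\big(\zeta+E(\zeta)\big).$$

Choosing first $K$ large and then $\lambda$ small ensures that $|E(\zeta)|\le1$ whenever $|\zeta|\le1$.

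Solutions are unique forward in time. Indeed, each active $H$ is symmetric and positive definite, and $\varphi_Q$ is monotone for $\varphi=\operatorname{sgn}^\beta$. Two solutions therefore satisfy

$$\tfrac{d}{dt}\langle x-x',H(x-x')\rangle=-2\lambda\langle Hx-Hx',\varphi_{Q_0}(Hx)-\varphi_{Q_0}(Hx')\rangle\le0.$$

Uniqueness implies continuous dependence on parameters, so $E$ is continuous.

Brouwer's theorem gives $\zeta=-E(\zeta)$ for some $\zeta$, and hence $x(\ell T)=x(0)\ne0$. Repeating the signal gives a periodic signal with dwell time $\tau$ and a nonzero periodic solution $e_i=x_iQ_0$. Gain scaling covers every $\lambda$. ∎

## Appendix E: Proof of Theorem IV.1

**Part (a).** Write $\varphi(s)=g(s)s$ for $s\ne0$. There are $g_1,g_2>0$ with $g_1|s|^{\beta-1}\le g(s)\le g_2|s|^{\beta-1}$. Put $s=He$, $r_i=|e_i|$, and $\rho=\max_ir_i$. When $r_i>0$,

$$\langle e_i/r_i,s_i\rangle\ge(Hr)_i.\tag{17}$$

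The right side is nonnegative at a maximizer, so $\rho$ is nonincreasing.

Suppose first that $\lambda=1$ and $\rho(0)\le1$. Then $|s_i|\le2\bar a$, with $\bar a$ as in Appendix A. Hence the functions $r_i$ have a Lipschitz constant independent of the leader and signal. Considering the two signs of the left side of (17) gives, almost everywhere,

$$\dot r_i\le-\chi\big((H(t)r)_i\big),\qquad \chi(\sigma)=\begin{cases}g_1(2\bar a)^{\beta-1}\sigma,&\sigma\ge0,\\-g_2|\sigma|^\beta,&\sigma<0.\end{cases}\tag{18}$$

The case $r_i=0$ is handled as in Appendix A.

We claim that $\rho(1)\le q$ for some $q\in(0,1)$ depending only on $\mathcal H$ and $\varphi$. Otherwise there is a sequence of leaders, signals, and solutions with $\rho(1)\to1$. Along a subsequence, their vectors $r$ converge uniformly on $[0,1]$ to a continuous function $\bar r$ with $\max_i\bar r_i\equiv1$.

Choose $t_*\in(0,1)$ to minimize the size of $S(t)=\{i:\bar r_i(t)=1\}$. Near $t_*$, continuity gives $S(t)\subset S(t_*)$, so $S(t)=S(t_*)=:S$. For every $H\in\mathcal H$, the numbers $(H\bar r(t_*))_i$, $i\in S$, are nonnegative, and one of them is positive by rootedness.

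By (18) and finiteness of $\mathcal H$, the sum $\sum_{i\in S}r_i$ decreases at a fixed positive rate on a fixed neighborhood of $t_*$, for all late members of the subsequence. Its limit is constant there. This contradiction proves the claim.

For a general solution and a time $t_0$ with $\rho(t_0)\le R$, the function $R^{-1}e(t_0+R^{1-\beta}t/\lambda)$ solves a system of the form (3) with gain $1$. Thus $\rho\le qR$ after a further time $R^{1-\beta}/\lambda$. Summing the geometric series bounds the settling time by

$$\frac{\rho(0)^{1-\beta}}{\lambda(1-q^{1-\beta})}.$$

**Part (b).** *Step 1: a deflected correction.* Normalize so that $|u|=1$. By admissibility, $\theta<\pi/2$. There is a pure unit quaternion $\iota$ with

$$\varphi(u)u^*=|\varphi(u)|\exp(\theta\iota).$$

For $d\ne0$, the attitude $Q=d^*u/|d|$ satisfies $dQ=|d|u$, and hence

$$\varphi_Q(d)=|\varphi(u)|\,|d|^{\beta-1}\exp(\theta\iota)\,d.\tag{19}$$

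*Step 2: a linear pursuit system.* Put $\kappa=p^{\beta-1}$, and take indices modulo $m$. For $y\in\mathbb H^m$, define $A_ky$ by

$$(A_ky)_k=-\exp(\theta\iota)(y_k-y_{k+1}),\qquad (A_ky)_{k+1}=\kappa\exp(\theta\iota)(y_k-y_{k+1}),$$

with all other entries zero. The sum $A=\sum_kA_k$ is a circulant matrix over $\mathbb C=\operatorname{span}(1,\iota)$. Under left multiplication, $\mathbb H^m$ is an orthogonal sum of two copies of $\mathbb C^m$, so $A$ is a normal operator.

With $\vartheta=2\pi/m$, the eigenvalue of the mode $y_k=\exp(-k\vartheta\iota)$ has real part

$$(1-\kappa)\sin\vartheta\sin\theta-(1+\kappa)(1-\cos\vartheta)\cos\theta.$$

This is positive by (6).

Let $\Pi$ be the orthogonal projection onto the eigenspaces whose eigenvalues have positive real part, and put $W_0(y)=|\Pi y|^2-|y-\Pi y|^2$. By normality, $\langle\nabla W_0(y),Ay\rangle\ge c|\Pi y|^2$. Consequently, if $y\ne0$ and $W_0(y)\ge0$, then

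$$\langle\nabla W_0(y),A_ky\rangle>0\quad\text{for some }k.\tag{20}$$

For this $k$, necessarily $y_k\ne y_{k+1}$.

*Step 3: realization by stars.* Divide the followers into $m$ clusters of size $p$. Let $y_k$ be the mean of $x$ over cluster $k$, and define

$$W(x)=W_0(y)-\sum_k\ \sum_{i\text{ in cluster }k}|x_i-y_k|^2.$$

This quadratic form takes positive values. Let $x\ne0$ and $W(x)\ge0$. We find a star $M$ and an attitude $Q$ such that $W$ strictly increases along the field $-\varphi_Q(Mx)$.

Suppose that two members $i,i'$ of one cluster have $d=x_i-x_{i'}\ne0$. Use the edge between them and any $Q$. By oddness, all the means remain constant, and $\dot W=2\langle d,\varphi_Q(d)\rangle>0$.

Otherwise $x$ is constant on each cluster, so the double sum and its gradient vanish. Choose $k$ by (20), and put $d=y_k-y_{k+1}$. Use a star whose center lies in cluster $k+1$ and whose leaves form cluster $k$. Then $\dot y_k=-\varphi_Q(d)$ and $\dot y_{k+1}=\kappa\varphi_Q(d)$. With $Q$ as in (19), $\dot y$ is a positive multiple of $A_ky$. Hence $\dot W>0$.

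*Step 4: the leader.* By compactness, finitely many pairs $(M,Q)$ suffice. Choose a smooth periodic leader that rests at each of these attitudes on an interval $J\subset[1,\infty)$ of length $1$. For that interval, $\Phi_J=\varphi_Q$. Lemma C.1 therefore applies with dwell time $1$.

Now slow the leader by (13). As $T_*\to\infty$, the dwell time tends to infinity, while the angular velocity and its first two derivatives tend uniformly to zero. The graphs do not change. This proves (b). ∎

For the directed sizes in Section V, take clusters of size one and replace the star by a single link through which follower $k$ hears follower $k+1$. The same proof applies with $\kappa=0$, and the condition in Step 2 becomes $\pi/m<\theta$.
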